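# Scalable preconditioning for the node-based smoothed finite element method on uniformly refined planar meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-based smoothed finite element method (NS-FEM) is used to relieve volumetric locking. However, its stiffness matrix is not spectrally equivalent to the standard one, and its volumetric term is that of the unstable $P_1$–$P_1$ pair. We ask whether a two-level Schwarz method can overcome both defects with a bounded number of coarse functions per subdomain. We show that it can for planar elasticity with constant coefficients, when the fine mesh is a uniform refinement, with $H/h\ge10$, of a shape-regular quasi-uniform triangulation. First, we prove that on each coarse element the $P_1$–$P_1$ pair is uniformly inf-sup stable, modulo nine pressure modes, if displacements are measured by their smoothed gradients. We then construct a coarse space that gives the condition number bound $C(H/\delta)^3$ for overlaps $5h\le\delta\le H$. Both $C$ and the bound on the number of coarse functions per subdomain are independent of the mesh sizes and the Lamé parameters. The exponent $3$ is optimal over this class of meshes.

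## 1. Introduction

Strain smoothing replaces elementwise strains by local averages, and so softens a discretization without adding unknowns. The technique comes from the nodal integration of mesh-free methods [2]. Its node-based finite element version, the NS-FEM [3], coincides on linear triangles with the node-based uniform strain element [4]. It imposes only one volumetric constraint per node, which makes it attractive for nearly incompressible materials. It also has spurious low-energy modes, which are usually suppressed by an added stabilization term [5].

Lee and Park [1] initiated the study of preconditioners for strain smoothing. They proved that the edge-based method and the strain-smoothed element method are spectrally equivalent to the standard FEM, and deduced the usual bound $C(1+H/\delta)$ for two-level Schwarz preconditioners. For the NS-FEM they showed that the equivalence fails, and none of their three preconditioners scaled in experiments. This suggests the following question. *Does the unstabilized NS-FEM lack only a bounded number of coarse functions per subdomain, even in the incompressible limit?*

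The existing theory does not decide this. For almost incompressible elasticity, the closest results are those of Dohrmann and Widlund [6] and of Cai, Pavarino and Widlund [7]. They give $(H/\delta)^3$ up to logarithmic factors, but require an inf-sup stable pair with discontinuous pressures and the standard shear energy. The NS-FEM has neither. Spectral coarse spaces [8, 9, 10] control the condition number by retaining all local eigenvectors beyond a threshold, but the abstract theory does not say how many there are. A recent two-grid method for a cell-centered scheme with nodal volumetric constraints [11] has a bound independent of the Lamé ratio for each fixed pair of grids.

In this study we answer the question affirmatively for uniform refinements, with $H/h\ge10$, of a shape-regular quasi-uniform planar triangulation, which may be unstructured. The key observation is that the two instabilities of the NS-FEM compensate each other. A spurious pressure can be detected by a displacement that oscillates in the same way, and such a displacement has little smoothed energy. This gives a uniform inf-sup condition on each coarse element (Theorem 3.3). From it we obtain a Korn inequality and a partition of unity that commutes with the smoothed divergence up to bounded rank. The resulting preconditioner has condition number at most $C(H/\delta)^3$ for $5h\le\delta\le H$, without logarithmic factors (Theorem 4.2).

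We also prove two lower bounds for small relative overlap (Theorem 5.2). For a fixed material, even $H/h$ and small $H$, the standard coarse space gives a condition number of at least $c/(H\delta)$, which is the growth seen in [1]. If two coarse triangles form a parallelogram, no coarse space of bounded local dimension improves the exponent $3$ uniformly in the material.

Several ingredients are borrowed. The inf-sup proof uses Verfürth's argument [12], and the separation of oscillatory pressures recalls the checkerboard analysis in [13]. Correcting cutoffs by local Stokes problems is familiar from [6, 14]. The eigenvalue problems are of GenEO type [9], and the lower bounds are in the spirit of [15].

Section 2 describes the method, and Section 3 establishes its stability on a coarse element. The preconditioner is analyzed in Section 4 and the lower bounds in Section 5. Section 6 gives an explicit alternative for structured meshes, and Section 7 concludes.

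## 2. Finite element method with node-based strain smoothing

Let $\Omega\subset\mathbb R^2$ be a connected Lipschitz polygon with a shape-regular quasi-uniform triangulation $\mathcal T_H=\{T_j\}_{j=1}^{\mathcal N}$. The fine mesh $\mathcal T_h$ divides each $T_j$ uniformly into $n^2$ congruent triangles, where $n=H/h\ge10$. Let $S_h$ be the space of continuous piecewise linear functions, with nodal basis $\{\phi_z\}$. We identify functions with their nodal values and take products node by node. Set
$$V=\{u\in S_h^2:u=0\text{ on }\Gamma_D\},$$
where $\Gamma_D$ is a nonempty union of coarse boundary edges.

The smoothed gradient at a node $z$ is the area-weighted mean of the adjacent element gradients:
$$m_z\bar\nabla p(z)=\int_\Omega\phi_z\nabla p,\qquad m_z=\int_\Omega\phi_z. \tag{2.1}$$
It defines $\bar\partial_1,\bar\partial_2$, the smoothed strain $\bar\varepsilon$ and the smoothed divergence $\overline{\operatorname{div}}$. With the shear modulus normalized to one and a constant $\lambda\ge0$, the stiffness matrix $\bar K$ is given by
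$$u^T\bar Ku=a(u,u)=\sum_zm_z\left(2|\bar\varepsilon u(z)|^2+\lambda|\overline{\operatorname{div}}\,u(z)|^2\right). \tag{2.2}$$
For the Poisson problem, $u$ is scalar and the summand is $m_z|\bar\nabla u(z)|^2$.

**Proposition 2.1.** *The matrix $\bar K$ is positive definite.*

The proof is given in Appendix A.

Since (2.2) is invariant under dilations, we take $h=1$ in proofs unless stated otherwise. Then $m_z\simeq1$. The constants in $\lesssim$ and $\simeq$ depend only on the shape regularity and quasi-uniformity of $\mathcal T_H$, unless indicated. We write $\|\cdot\|_X$ for the $\ell^2$ norm over the nodes in $X$, and $|\cdot|_1$ for the $H^1$ seminorm. The latter is equivalent to the $\ell^2$ norm of the differences along fine edges.

## 3. Stability on a coarse element

A *lattice triangle* $T$ of size $s$ is a triangle divided uniformly into $s^2$ fine elements. Its nodes are the triples $z$ of nonnegative integers with sum $s$. A *subtriangle* consists of the nodes with $z\ge b$ componentwise, for a fixed triple $b$. We use the following notation.

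- $T^\circ$ is the set of interior nodes, and $T^\times$ is the set of all nodes except the three corners.
- Rows parallel to an edge are numbered from $0$, and $T[k]$ consists of the first $k$ rows along each of the three edges.
- $V^\circ(T)$ is the space of vector fields vanishing at all nodes outside $T^\circ$.

For $v\in V^\circ(T)$, the quantity $m_z\bar\nabla v(z)$ does not depend on the mesh outside $T$. Up to constants, we may therefore compute $\|\bar\nabla v\|$ on the infinite lattice that extends the mesh of $T$.

### 3.1. Low-energy modes

Lemmas 3.1 and 3.2 and Theorem 3.3 are invariant under shape-regular affine maps, with the Piola transform for vector fields. We prove them on the equilateral lattice, with unit edge vectors satisfying $t_1+t_2+t_3=0$. If $S_k$ is the shift by $t_k$, then (2.1) becomes
$$\bar\nabla=\frac13\sum_kt_k(S_k-S_k^{-1}),\qquad\text{with symbol }iD(\theta),\quad D(\theta)=\frac23\sum_kt_k\sin(\theta\cdot t_k).$$
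The symbol vanishes exactly when the three sines agree. Since $S_1S_2S_3=1$,
$$(S_1-S_1^{-1})-(S_2-S_2^{-1})=(S_1-S_2)(1+S_3), \tag{3.1}$$
and cyclically. Hence the zero set $\Xi$ of $D$ on the dual torus has six points. With $\omega=e^{2\pi i/3}$, the waves $e_\xi(z)=e^{i\xi\cdot z}$, $\xi\in\Xi$, have the following multipliers under $(S_1,S_2,S_3)$:
$$(1,1,1),\quad(\omega,\omega,\omega),\quad(\bar\omega,\bar\omega,\bar\omega),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$
The Jacobian $A_\xi$ of $D$ is $I$ at the first point, $-\frac12I$ at the next two, and $\frac43t_kt_k^T-I$ at the last three. All are symmetric and invertible. With distances taken on the torus, it follows for distinct $\xi,\eta\in\Xi$ that
$$|D(\theta)|\simeq\operatorname{dist}(\theta,\Xi)\lesssim|\theta-\xi|\,|\theta-\eta|,\qquad|A_\eta^{-1}D(\eta+\theta)-D(\theta)|\lesssim|\theta|^2. \tag{3.2}$$

Let $G=\operatorname{span}\{e_\xi\}$ and $Z(T)=\{p:\bar\nabla p=0\text{ on }T^\circ\}$. Both are closed under conjugation, and we use the same names for their real parts.

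**Lemma 3.1.** *If $s\ge4$, the six waves and the three corner basis functions form a basis of $Z(T)$. Moreover,*
$$\Big\|\sum_\xi\gamma_\xi e_\xi\Big\|_{T^\times}\simeq s|\gamma|. \tag{3.3}$$
*An element of $G$ is zero if it vanishes at four consecutive nodes of one row and two consecutive nodes of the next.*

*Proof.* Along a row, the waves have the four multipliers $1,-1,\omega,\bar\omega$. Two waves with the same multiplier differ by a sign that alternates from row to row. The last assertion thus follows from two Vandermonde systems. It gives (3.3) for $s=4$. Summing over all subtriangles of size 4 gives (3.3) in general.

No interior node is adjacent to a corner, so we have nine independent elements of $Z(T)$. To count its dimension, identify evaluation at $(i,j,k)$ with the monomial $x^iy^jw^k$. By (3.1), the equations defining $Z(T)$ span the degree-$s$ part of the ideal generated by
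$$(xw-y^2)(x+w)\qquad\text{and}\qquad(xy-w^2)(x+y).$$
These cubics are coprime, so their common multiples are the multiples of their product. Therefore
$$\dim Z(T)=\binom{s+2}2-2\binom{s-1}2+\binom{s-4}2=9.\qquad\square$$

Next, we split an arbitrary function into six waves with slowly varying amplitudes.

**Lemma 3.2.** *Let $s\ge5$. There are linear maps $p\mapsto\alpha_\xi$ into the complex finite element functions on $T$ such that*
$$p=\sum_\xi e_\xi\alpha_\xi\ \text{ on }T^\times,\qquad\sum_\xi|\alpha_\xi|_{1,T}\lesssim\|\bar\nabla p\|_{T^\circ}.$$
*Let $\Pi p\in Z(T)$ equal $\sum_\xi\operatorname{mean}(\alpha_\xi)e_\xi$ on $T^\times$ and equal $p$ at the corners. Then $\Pi$ preserves real functions, and*
$$\|p-\Pi p\|_{T[k]}^2\lesssim ks\,\|\bar\nabla p\|_{T^\circ}^2,\qquad k\ge1. \tag{3.4}$$

*Proof.* For each subtriangle $B$ of size 5, let $g_B\in G$ be the least-squares fit to $p$ on $B^\times$. Lemma 3.1 and finite dimensionality give
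$$\|p-g_B\|_{B^\times}\lesssim\|\bar\nabla p\|_{B^\circ}.$$
If $B$ and $B_*$ differ by a unit shift, they share a subtriangle of size 4. By (3.3), the coefficients of $g_B-g_{B_*}$ are then $O(\|\bar\nabla p\|_{B^\circ\cup B_*^\circ})$.

Assign to each node $z$ a subtriangle $B(z)$ of size 5 containing it, with $z\in B(z)^\times$ whenever $z\in T^\times$. Let $\alpha_\xi(z)$ be the coefficients of $g_{B(z)}$. For $z\in T^\times$, add $p(z)-g_{B(z)}(z)$ to $\alpha_0(z)$. The subtriangles assigned to neighboring nodes are joined by boundedly many unit shifts inside $T$. Summing the preceding estimates over the fine edges therefore bounds $|\alpha_\xi|_{1,T}$.

For real $p$ we have $\alpha_{-\xi}=\overline{\alpha_\xi}$. Finally, (3.4) follows from the standard estimate $\|\alpha\|_{T[k]}^2\lesssim ks|\alpha|_{1,T}^2$ for mean-zero $\alpha$, which combines [16, Lemma 3.10] with Poincaré's inequality. $\square$

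### 3.2. Inf-sup condition in the smoothed norm

The $P_1$–$P_1$ pair is a classical unstable pair when displacements are measured in $H^1$. Replacing $|v|_1$ by $\|\bar\nabla v\|$ changes this.

**Theorem 3.3.** *For every lattice triangle of size $s\ge5$ and every $p$,*
$$\inf_{g\in Z(T)}\|p-g\|_T\lesssim\sup_{0\ne v\in V^\circ(T)}\frac{\left|\int_Tp\operatorname{div}v\right|}{\|\bar\nabla v\|}. \tag{3.5}$$
*Equivalently, for each nodal vector $c$ orthogonal to $Z(T)$, there is $v\in V^\circ(T)$ with*
$$\int_T\phi_z\operatorname{div}v=c(z)\quad\text{for all }z\in T,\qquad\|\bar\nabla v\|\lesssim\|c\|_T. \tag{3.6}$$

*Proof.* Denote the supremum by $\sigma$ and the complex $L^2$ product by $(\cdot,\cdot)$. For $v\in V^\circ(T)$, we have
$$-(p,\operatorname{div}v)=(\nabla p,v)=\sum_{z\in T^\circ}m_z\bar\nabla p(z)\cdot\overline{v(z)}.$$
Taking $v=\bar\nabla p$ on $T^\circ$ and using $\|\bar\nabla v\|\lesssim\|v\|$ gives $\|\bar\nabla p\|_{T^\circ}\lesssim\sigma$.

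Take the amplitudes of Lemma 3.2, subtract their means, and replace $p$ by $p-\Pi p$. Extend each amplitude by even reflections in the sides of $T$, which preserve the lattice, and cut it off at distance $s$ from $T$. By Poincaré's inequality, the extensions have finite support and satisfy $|\alpha_\xi|_1\lesssim\sigma$ on the whole plane.

Fix $\eta\in\Xi$. The continuous inf-sup condition [17] gives $W\in H_0^1(T)^2$ with $\operatorname{div}W=-\alpha_\eta$ and $|W|_1\lesssim\|\alpha_\eta\|_T$. Its Scott–Zhang interpolant $w\in V^\circ(T)$ satisfies $|w|_1+\|W-w\|_{L^2}\lesssim|W|_1$; see [18] and recall that $h=1$. Thus
$$(\nabla\alpha_\eta,w)=\|\alpha_\eta\|_{L^2(T)}^2+O(\sigma\|\alpha_\eta\|_T). \tag{3.7}$$

We test with the oscillating field $v=e_\eta A_\eta^{-1}w$. Since $D(\eta)=0$, Parseval's identity gives $\|\bar\nabla v\|\lesssim|w|_1$. With a suitably normalized measure on the torus, it also gives
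$$(\nabla p,v)=\sum_\xi\int iA_\eta^{-1}D(\theta)\,\hat\alpha_\xi(\theta-\xi)\cdot\overline{\hat w(\theta-\eta)}\,d\theta.$$
Recall that $|\alpha|_1^2\simeq\int|\theta|^2|\hat\alpha|^2$. By the first estimate in (3.2) and Cauchy–Schwarz, each term with $\xi\ne\eta$ is $O(|\alpha_\xi|_1|w|_1)$. By the second estimate, the remaining term is $(\nabla\alpha_\eta,w)+O(|\alpha_\eta|_1|w|_1)$. Together with (3.7), this yields
$$\|\alpha_\eta\|_T^2\lesssim|(\nabla p,v)|+\sigma\|\alpha_\eta\|_T\lesssim\sigma\|\alpha_\eta\|_T.$$
Hence $\|\alpha_\eta\|_T\lesssim\sigma$ for all six $\eta$, which proves (3.5). Statement (3.6) is its dual form. $\square$

A first consequence is a Korn inequality. The set $T^\circ$ is the node set of a lattice triangle $T'$ of size $s-3$. Define the smoothed rotation $\rho=\bar\partial_1u_2-\bar\partial_2u_1$ on it.

**Corollary 3.4.** *If $s\ge8$, every vector field $u$ on $T$ satisfies*
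$$\inf_{g\in Z(T')}\|\rho-g\|_{T^\circ}\lesssim\|\bar\varepsilon u\|_{T^\circ}. \tag{3.8}$$
*On a subspace of codimension at most $27$, we have*
$$\|u\|_{T[k]}^2\lesssim ks\,\|\bar\varepsilon u\|_{T^\circ}^2,\qquad k\ge1. \tag{3.9}$$

*Proof.* On the lattice, $\bar\partial_1$ and $\bar\partial_2$ are commuting skew-adjoint convolutions. At the interior nodes of $T'$,
$$\bar\partial_1\rho=2\bar\partial_1\bar\varepsilon_{12}-2\bar\partial_2\bar\varepsilon_{11},\qquad\bar\partial_2\rho=2\bar\partial_1\bar\varepsilon_{22}-2\bar\partial_2\bar\varepsilon_{12}.$$
Summation by parts gives $|(\nabla\rho,v)|\lesssim\|\bar\varepsilon u\|_{T^\circ}\|\bar\nabla v\|$ for $v\in V^\circ(T')$. Theorem 3.3 now gives (3.8).

Impose the nine conditions $\rho\perp Z(T')$ and the eighteen conditions $\Pi u_1=\Pi u_2=0$. Since $|\bar\nabla u|^2=|\bar\varepsilon u|^2+\rho^2/2$, estimate (3.9) follows from (3.8) and (3.4). $\square$

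A second consequence is a right inverse of the divergence in thin regions.

**Corollary 3.5.** *Let $5\le d\le s$. Let $\ell(z)$ count the layers from one fixed edge, or one fixed corner, of $T$. Among the vectors supported in $\{\ell\le d/2\}$, there is a subspace of codimension at most $9$ with the following property. For each $c$ in it, the equations in (3.6) have a solution $v\in V^\circ(T)$ that vanishes on $\{\ell\ge d\}$ and satisfies*
$$\|\bar\nabla v\|\lesssim(s/d)\|c\|.$$

*Proof.* For a corner, apply (3.6) to the subtriangle of size $d$ at that corner.

For an edge, require $c\perp Z(T)$, so that $c$ vanishes at the corners. Place subtriangles $B_0,\dots,B_L$ of size $d$ along the edge, from one end to the other. Use shifts of $\lfloor d/4\rfloor$, except that the last may be shorter. Then $L\lesssim s/d$, the overlap is bounded, and $B_l\cap B_{l+1}$ has size at least $\max(4,3d/4)$. Split $c=\sum_lc_l$ into pieces with disjoint supports contained in the sets $B_l^\times$.

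The inner products of $c_0+\dots+c_l$ with the six waves are $O(\sqrt{sd}\,\|c\|)$. By (3.3), some $f_l$ supported in $(B_l\cap B_{l+1})^\times$ has the same inner products and satisfies $\|f_l\|^2\lesssim(s/d)\|c\|^2$. Put $f_{-1}=f_L=0$.

The vectors $c_l+f_{l-1}-f_l$ sum to $c$, and the $l$th is orthogonal to $Z(B_l)$. Their squared norms sum to $O((s/d)^2\|c\|^2)$. Apply (3.6) on each $B_l$ and add the solutions. $\square$

## 4. A scalable preconditioner

### 4.1. Two-level additive Schwarz preconditioner

Let $\psi_j$ be the sum of the three coarse nodal basis functions of $T_j$, and set $\ell_j=n(1-\psi_j)$. On a neighboring coarse element, $\ell_j$ counts the fine layers from the common edge or vertex. For an overlap $\delta=dh$, with an integer $1\le d\le n$, the local spaces are
$$V_j=\{v\in V:v(z)=0\text{ whenever }\ell_j(z)\ge d\}.$$
Given a coarse space $V_0$, let $R_j^T$ be the inclusion of $V_j$ in $V$, and set
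$$\bar M^{-1}=\sum_{j=0}^{\mathcal N}R_j^T(R_j\bar KR_j^T)^{-1}R_j.$$
We use the standard identity [16, Lemma 2.5]
$$u^T\bar Mu=\min\Big\{\sum_{j=0}^{\mathcal N}a(u_j,u_j):u=\sum_{j=0}^{\mathcal N}u_j,\ u_j\in V_j\Big\}. \tag{4.1}$$

Let $P_j$ be the union of the coarse elements meeting $T_j$, and let $N_0\lesssim1$ be the largest number of elements in such a patch. Let $a_j$ be the part of (2.2) coming from the nodes with $\psi_j(z)>0$. It depends only on $u|_{P_j}$, includes all interior nodes of the elements of $P_j$, and satisfies $\sum_ja_j\le N_0a$.

### 4.2. A partition of unity that respects the divergence

Define
$$\chi_j=\frac{(1-4\ell_j/d)_+}{\sum_i(1-4\ell_i/d)_+}.$$
These functions sum to one, and their differences along fine edges are $O(1/d)$. Multiplication by $\chi_j$ changes the divergence. The contribution of $T_i$ to this change is
$$c_{ji}(z)=\int_{T_i}\phi_z\operatorname{div}\big(\chi_ju-\chi_j(z)u\big),\qquad\text{and}\quad\sum_jc_{ji}=0.$$

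Suppose that $d\ge5$, that $i\ne j$, and that $T_i$ meets $T_j$. Then $c_{ji}$ is supported where $\ell_j<d/4+1\le d/2$. Project it orthogonally onto the subspace of Corollary 3.5, with $T=T_i$ and $\ell=\ell_j$. Let $v_{ji}\in V^\circ(T_i)\cap V_j$ be the corresponding solution that minimizes $\|\bar\nabla v_{ji}\|$. It depends linearly on $u|_{T_i}$. Put $v_{ji}=0$ for disjoint elements, and define
$$\Theta_ju=\chi_ju-\sum_{i\ne j}v_{ji}+\sum_{i\ne j}v_{ij}. \tag{4.2}$$
Then $\Theta_ju$ belongs to $V_j$ and depends only on $u|_{P_j}$. Moreover, $\sum_j\Theta_ju=u$.

**Lemma 4.1.** *Let $5\le d\le n$. On a subspace of $V|_{P_j}$ of codimension at most $45N_0$,*
$$\overline{\operatorname{div}}\,\Theta_ju=\chi_j\,\overline{\operatorname{div}}\,u,\qquad a(\Theta_ju,\Theta_ju)\lesssim(H/\delta)^3a_j(u,u),$$
*uniformly in $\lambda\ge0$.*

*Proof.* For each $T_i\subset P_j$, impose the 27 conditions of Corollary 3.4. If $i\ne j$, also require $c_{ji}$ and $c_{ij}$ to lie in the subspaces of Corollary 3.5. This adds at most 18 conditions. Then
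$$m_z\big(\overline{\operatorname{div}}\,\Theta_ju-\chi_j\overline{\operatorname{div}}\,u\big)(z)=\Big(\sum_ic_{ji}-\sum_{i\ne j}c_{ji}+\sum_{i\ne j}c_{ij}\Big)(z)=\sum_ic_{ij}(z)=0.$$
This proves the identity and bounds the volumetric energy by $a_j(u,u)$.

The quantities $c_{ji}(z)$, $c_{ij}(z)$ and $(\bar\varepsilon(\chi_ju)-\chi_j\bar\varepsilon u)(z)$ are bounded combinations of terms $(\chi_k(z')-\chi_k(z))u(z')$, with $z'$ adjacent to $z$. The nonzero terms have $z'\in T_l[2d]$ for some $T_l\subset P_j$. By (3.9), each of these quantities has squared norm at most
$$Cd^{-2}\sum_{T_l\subset P_j}\|u\|_{T_l[2d]}^2\lesssim\frac nd\,a_j(u,u). \tag{4.3}$$
Corollary 3.5 then gives $\|\bar\nabla v_{ji}\|^2+\|\bar\nabla v_{ij}\|^2\lesssim(n/d)^3a_j(u,u)$. These estimates bound the shear energy of (4.2). $\square$

### 4.3. Enhanced coarse problem

Set $b_j(u,v)=a(\Theta_ju,\Theta_jv)$. The forms $a_j$ and $b_j$ are positive semidefinite, so $V|_{P_j}$ has a basis $\{w_{jk}\}$ that is orthogonal for both. Order it so that the quotients $b_j(w_{jk},w_{jk})/a_j(w_{jk},w_{jk})$ are nonincreasing. Here $0/0=0$, and a positive number divided by zero is $\infty$. For an integer $k_0$, define
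$$V_0=\operatorname{span}\{\Theta_jw_{jk}:1\le j\le\mathcal N,\ k\le k_0\}. \tag{4.4}$$
Each generating function lies in one local space and comes from an eigenvalue problem on one patch.

**Theorem 4.2.** *Let the meshes be as in Section 2, and let $V_0$ be given by (4.4).*

(i) *If $5h\le\delta\le H$ and $k_0=45N_0$, then for every $\lambda\ge0$,*
$$\kappa(\bar M^{-1}\bar K)\le C(H/\delta)^3.$$

(ii) *If $h\le\delta\le H$, $k_0=27N_0$, and (4.2) is replaced by $\Theta_ju=\chi_ju$, then $\kappa(\bar M^{-1}\bar K)\le C(1+\lambda)H/\delta$. For the Poisson problem, the same construction with $k_0=9N_0$ gives $CH/\delta$.*

*The constant $C$ depends only on the shape regularity and quasi-uniformity of $\mathcal T_H$.*

*Proof.* In each case $b_j\le\tau a_j$ on a subspace of codimension at most $k_0$, where $\tau\ge1$ has the order of the asserted bound. For (i) this is Lemma 4.1. For (ii) it follows from (4.3), with (3.4) replacing (3.9) in the Poisson case.

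Consequently, all quotients with $k>k_0$ are at most $\tau$. Otherwise $b_j-\tau a_j$ would be positive definite on a space of dimension $k_0+1$, and that space would meet the subspace above nontrivially.

Given $u\in V$, write $u|_{P_j}=u_j'+u_j''$, where $u_j'$ collects the components with $k\le k_0$. Put $u_0=\sum_j\Theta_ju_j'$ and $u_j=\Theta_ju_j''$. Then $u=\sum_{j\ge0}u_j$, and orthogonality gives
$$\sum_{j\ge1}a(u_j,u_j)\le\tau\sum_ja_j(u_j'',u_j'')\le\tau\sum_ja_j(u,u)\le\tau N_0\,a(u,u).$$

The smoothed strain of any $v_j\in V_j$ is supported in $P_j$, and these patches have bounded overlap. Hence
$$a\Big(\sum_{j\ge1}v_j,\sum_{j\ge1}v_j\Big)\lesssim\sum_{j\ge1}a(v_j,v_j).$$
Applied to $u_0=u-\sum_{j\ge1}u_j$, this gives $a(u_0,u_0)\lesssim\tau a(u,u)$, so $\bar M\lesssim\tau\bar K$ by (4.1). Applied to an arbitrary decomposition, it gives $\bar K\lesssim\bar M$. $\square$

The proof never determines which waves can cross a given coarse edge. That depends on the geometry of the adjacent elements, and the local eigenvalue problems account for it automatically.

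## 5. Lower bounds and comparison with numerical results

We first estimate fields that vanish a few rows away from an edge.

**Lemma 5.1.** *Let $B$ be a lattice triangle of size $2d+14$, with $d\ge1$. Let $B_1$ be the subtriangle obtained by deleting the nodes on two edges, and count rows from the third edge. If $v$ vanishes on all rows of index at least $d$, then*
$$\|v\|_{B_1^\times}^2+d\,\|v\|_{B_1^\times\cap\,\mathrm{row}\,0}^2\lesssim d^2\|\bar\varepsilon v\|_{B^\circ}^2.$$

*Proof.* Write $\epsilon=\|\bar\varepsilon v\|_{B^\circ}$. By (3.8), the rotation $\rho$ differs on $(B')^\times$ from some $g\in G$ by $O(\epsilon)$ in norm. It vanishes on a subtriangle of $B'$ of size $d+11$, so (3.3) gives $\|g\|_{(B')^\times}\lesssim\epsilon$. Since $B_1^\circ\subset(B')^\times$, we obtain $\|\bar\nabla v\|_{B_1^\circ}\lesssim\epsilon$.

By (3.4) on $B_1$, the field $v-\Pi v$ has norm $O(d\epsilon)$ on $B_1$ and $O(\sqrt d\,\epsilon)$ on row 0. The field $v$ vanishes on a subtriangle of $B_1$ of size $d+12$. By (3.3), the wave coefficients of $\Pi v$ are therefore $O(\epsilon)$, and both estimates follow. $\square$

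Let $T_i$ and $T_j$ share an edge $E$. Call a point of $T_i\cup T_j$ *central* if its barycentric coordinates for both endpoints of $E$ are at least $1/3$. For large $H/\delta$, the only local spaces that are nonzero at central nodes are $V_i$ and $V_j$. Translating $B$ along $E$ in steps of $d$ gives, for $v\in V_j$,
$$\|v\|_{\text{central part of }T_i}^2+d\,\|v\|_{\text{central part of }E}^2\lesssim d^2a(v,v). \tag{5.1}$$

**Theorem 5.2.** *Let $\bar M$ be as in Section 4.1.*

(i) *Suppose that $n$ is even and that every function in $V_0$ is affine on the middle third of every coarse edge. If $H$ and $\delta/H$ are sufficiently small, then*
$$\kappa(\bar M^{-1}\bar K)\ge\frac{c}{(1+\lambda)H\delta}.$$
*The constants may also depend on $\Omega$.*

(ii) *Suppose that two coarse elements form a parallelogram, on which the restriction of $V_0$ has dimension at most $k$. If $\delta/H$ is sufficiently small, then*
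$$\kappa(\bar M^{-1}\bar K)\ge c\min\{\lambda,(H/\delta)^3\}.$$
*The constants may also depend on $k$.*

*Proof.* The operator $\bar M^{-1}\bar K$ is a sum of $a$-orthogonal projections, so its largest eigenvalue is at least one. By (4.1), it suffices to find $u$ for which $\sum_ja(u_j,u_j)/a(u,u)$ has the stated lower bound for every decomposition.

(i) Let $\sigma$ equal one at the vertices of $\mathcal T_{2h}$ and zero at the other nodes. We claim that $\bar\nabla\sigma=0$ at all nodes inside $\Omega$. The coefficient of $\sigma(z)$ in (2.1) is zero at such a node. The coefficient of a neighbor $z'$ is $\frac16(z_+-z_-)^\perp$, where $z_\pm$ are the neighbors following and preceding $z'$ around $z$. At a vertex of $\mathcal T_{2h}$, all neighboring values vanish. At an edge midpoint, the coefficients of the two endpoints are opposite. This proves the claim.

In the original coordinates, fix $\zeta\in C_c^\infty(\Omega)$ equal to one on a disc, and put $u=(\zeta\sigma,0)$. Then $|\bar\nabla u|\lesssim1$, so $a(u,u)\lesssim1+\lambda$.

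Along each coarse edge in the disc, the second differences of $u$ have magnitude 2. Those of $u_0$ vanish on the middle third. Hence (5.1) gives
$$n\lesssim d\,\big(a(u_i,u_i)+a(u_j,u_j)\big)$$
for the two adjacent elements. There are at least $cH^{-2}$ such edges, and summing over them proves (i).

(ii) We may assume $\lambda>0$. The fine mesh on the parallelogram $T_i\cup T_j$ is a single lattice. Take coordinates $x_1$ along the common edge and $x_2$ normal to it, centered at its midpoint and with $x_2>0$ in $T_i$. Number the rows with the same sign. Choose $L\simeq n$ so that $[-2L,2L]^2$ is central.

Fix a space $Y\subset C_c^\infty(-1,1)$ of dimension $k+1$, and fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$. For $y\in Y$, define the nodal functions
$$q=y'(x_1/L)\zeta(x_2/L),\qquad\Phi=L\,y(x_1/L)\zeta(x_2/L),\qquad u=(-\bar\partial_2\Phi,\bar\partial_1\Phi).$$
Let $q^+$ equal $q$ on the positive rows and zero elsewhere, and set
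$$F(v)=\sum_{\text{rows }0,1}m_z\,v\cdot\bar\nabla q^+.$$
This functional is linear in $y$, so we can choose $y$ of unit norm such that $F=0$ on $V_0$. Then $\overline{\operatorname{div}}\,u=0$ and $a(u,u)\lesssim1$.

We have $\bar\nabla q^+=0$ on the negative rows and $\bar\nabla q^+=\bar\nabla q$ on rows of index at least 2. Integration by parts therefore gives
$$F(v)=-\int q^+\operatorname{div}v-\sum_{\text{rows}\ge2}m_z\,v\cdot\bar\nabla q=\int(q-q^+)\operatorname{div}v+\sum_{\text{rows}\le1}m_z\,v\cdot\bar\nabla q.$$
By (2.1), both integrals are $O(n\|\overline{\operatorname{div}}\,v\|)$.

For $v=u$, the first expression is a Riemann sum. The divergence theorem on $\{x_2>0\}$ gives $F(u)=L\int(y')^2+O(1)\gtrsim n$.

For $v\in V_j$, use the first expression and (5.1). For $v\in V_i$, use the second expression and the same estimate, obtained from Lemma 5.1 with $d+1$ in place of $d$ and triangles pointing downward from row 1. In either case the sum has $O(nd)$ nonzero terms, and $|\bar\nabla q|\lesssim1/n$. Thus
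$$|F(v)|^2\lesssim\left(n^2/\lambda+d^3/n\right)a(v,v).$$
Every decomposition satisfies $F(u)=F(u_i)+F(u_j)$, which proves (ii). $\square$

The space (4.4) has bounded local dimension. Hence Theorem 4.2(i) is sharp for $\lambda\ge(H/\delta)^3$ and small $\delta/H$ on every coarse mesh containing such a parallelogram.

Part (i) agrees with [1, Table 8]. Those computations use the standard coarse space, subdomains made of two coarse triangles, and $\delta=2h$. With $N_H$ coarse and $N_h$ fine cells per side, $1/(H\delta)$ is proportional to $N_HN_h$. The fifteen reported values of $\kappa(\bar M^{-1}\bar K)$ range from $6.94$ to $1110$, while $\kappa/(N_HN_h)$ stays between $0.26$ and $0.44$.

## 6. Remarks on structured meshes

For a fixed material on a structured mesh, no eigenvalue problems are needed. Let $\Omega$ be a square, divided into equal squares that are cut by parallel diagonals, and let $\Gamma_D=\partial\Omega$. Let $K$ be the standard stiffness matrix, and let $E_\xi$ be the diagonal matrix of multiplication by $e_\xi$. Shifting the zeros of a symbol by such scalings is familiar from Toeplitz systems [19].

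**Proposition 6.1.** *In this setting, with constants depending only on $\lambda$,*
$$\bar K^{-1}\simeq\sum_{\xi\in\Xi}E_\xi K^{-1}E_\xi^*.$$
*Consequently, for any symmetric positive definite $M$, the real matrix $M_\Xi^{-1}=\sum_\xi E_\xi M^{-1}E_\xi^*$ satisfies $\kappa(M_\Xi^{-1}\bar K)\le C\kappa(M^{-1}K)$.*

*Proof.* Extend all fields by zero. The symbol $D$ of this lattice is real, so $|\operatorname{sym}(D\otimes\hat u)|\simeq|D||\hat u|$. By (3.2),
$$a(u,u)\simeq\int\operatorname{dist}(\theta,\Xi)^2|\hat u|^2.$$
Korn's first inequality gives $\alpha^*K\alpha\simeq|\alpha|_1^2$. By the analogue of (4.1) with local matrices $K$, it suffices to prove
$$a(u,u)\simeq\min\Big\{\sum_\xi|\alpha_\xi|_1^2:u=\sum_\xi e_\xi\alpha_\xi,\ \alpha_\xi\in V+iV\Big\}.$$
The inequality $\lesssim$ follows from $\operatorname{dist}(\theta,\Xi)\le|\theta-\xi|$.

For the converse, choose trigonometric polynomials $Q_\xi$ with $\sum_\xi Q_\xi=1$ and $Q_\xi(\eta)=0$ for $\eta\in\Xi\setminus\{\xi\}$. Regard them as convolutions, and put $\beta_\xi=e_{-\xi}Q_\xi u$. Since $|\theta-\xi||Q_\xi(\theta)|\lesssim\operatorname{dist}(\theta,\Xi)$, we have $|\beta_\xi|_1^2\lesssim a(u,u)$.

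Each $\beta_\xi$ vanishes beyond a fixed number of layers around $\Omega$. Telescoping outward bounds the $\ell^2$ norm of its values outside the open square by $C|\beta_\xi|_1$. Setting these values to zero gives admissible amplitudes with the required bound.

The last assertion follows by conjugating and summing the spectral bounds between $M^{-1}$ and $K^{-1}$. The sum is real because $\Xi=-\Xi$. $\square$

## 7. Conclusion

On the uniformly refined planar meshes of Section 2, the NS-FEM needs only boundedly many coarse functions per subdomain. With an overlap of at least five layers, this remains true in the incompressible limit, because its spurious displacements control its spurious pressures.

Several matters remain for further study. The count $45N_0$ has not been optimized, the coarse space depends on $\lambda$, and we have not tested the preconditioner numerically. Our results concern the algebraic system and give no discretization error estimate. Variable coefficients, three dimensions and general fine meshes are not covered.

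## Appendix A. Positive definiteness of the stiffness matrix

We prove Proposition 2.1 for elasticity. The Poisson case follows by taking $u=(p,0)$. Suppose that $u\in V$ and $\bar\varepsilon u=0$ at all nodes. Call a coarse element *clear* if $u$ vanishes at all its nodes except possibly the corners and their neighbors.

*Step 1. An element $T$ is clear if one of its edges is clamped or belongs to a clear element.*

Number the nodes of that edge $0,\dots,n$. Let $B$ be the subtriangle based on the nodes $2,\dots,n-2$, so that $u=0$ on row 0 of $B$. At each of the nodes $3,\dots,n-3$, the equation $\bar\varepsilon u=0$ reduces to
$$\operatorname{sym}(u'\otimes\nu_1+u''\otimes\nu_2)=0.$$
Here $u',u''$ are the values at the two neighbors in row 1, and $\nu_1,\nu_2$ are fixed independent vectors. The solutions are $(u',u'')=t(\nu_2,-\nu_1)$. Two consecutive equations therefore force all three values involved to vanish. Thus row 1 of $B$ vanishes. Repeating the argument, which is possible since $n\ge10$, shows that rows 2 and 3 of $B$ vanish.

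The rotation $\rho$ now vanishes at the interior nodes of $B$ in rows 1 and 2. There are at least four and three of these, respectively, and they lie in $(T')^\times$. By (3.8), $\rho\in Z(T')$. Lemma 3.1 gives $\rho=0$, and hence $\bar\nabla u=0$, on $(T')^\times$.

Consider the subtriangles of size 5 other than the three at the corners of $T$. Their interior nodes lie in $(T')^\times$. By Lemma 3.1, $u$ agrees with an element of $G^2$ on the noncorner nodes of each. This family is connected by unit shifts, so (3.3) shows that the element is the same for all of them.

These noncorner nodes include every node whose coordinates are at most $n-2$. Indeed, such a triple is a sum of two triples with sums $5$ and $n-5$, each having at least two positive entries. The common element of $G^2$ vanishes on rows 1 and 2 of $B$, so it is zero. Hence $T$ is clear.

*Step 2. The remaining values vanish.*

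By connectedness, all coarse elements are clear. Let $z$ be a coarse vertex, and let $z',z''$ be the next two nodes along a coarse edge. The equation at $z''$ reads
$$\operatorname{sym}(u(z')\otimes\nu)=0,\qquad\nu=\int\phi_{z''}\nabla\phi_{z'}.$$
The vector $6\nu$ is a rotated difference of two distinct nodes, so $u(z')=0$. This applies to every neighbor of $z$. The equation at $z'$ then gives $u(z)=0$ in the same way. $\square$

## References

[1] C. Lee, J. Park, Preconditioning for finite element methods with strain smoothing, arXiv:2109.12525.

[2] J.-S. Chen, C.-T. Wu, S. Yoon, Y. You, A stabilized conforming nodal integration for Galerkin mesh-free methods, Int. J. Numer. Methods Eng. 50 (2001).

[3] G. R. Liu, T. Nguyen-Thoi, H. Nguyen-Xuan, K. Y. Lam, A node-based smoothed finite element method (NS-FEM) for upper bound solutions to solid mechanics problems, Comput. Struct. 87 (2009).

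[4] C. R. Dohrmann, M. W. Heinstein, J. Jung, S. W. Key, W. R. Witkowski, Node-based uniform strain elements for three-node triangular and four-node tetrahedral meshes, Int. J. Numer. Methods Eng. 47 (2000).

[5] M. A. Puso, J. Solberg, A stabilized nodally integrated tetrahedral, Int. J. Numer. Methods Eng. 67 (2006).

[6] C. R. Dohrmann, O. B. Widlund, An overlapping Schwarz algorithm for almost incompressible elasticity, SIAM J. Numer. Anal. 47 (2009).

[7] M. Cai, L. F. Pavarino, O. B. Widlund, Overlapping Schwarz algorithms for almost incompressible linear elasticity, Report TR2014-969, Courant Institute, 2014.

[8] Y. Efendiev, J. Galvis, R. Lazarov, J. Willems, Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms, ESAIM Math. Model. Numer. Anal. 46 (2012).

[9] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps, Numer. Math. 126 (2014).

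[10] F. Nataf, P.-H. Tournier, A GenEO domain decomposition method for saddle point problems, C. R. Mécanique (2023), doi:10.5802/crmeca.175.

[11] S. Fu, X. Zhong, A kernel-aware two-grid preconditioner for cell-centered nearly incompressible elasticity, arXiv:2609.38871.

[12] R. Verfürth, Error estimates for a mixed finite element approximation of the Stokes equations, RAIRO Anal. Numér. 18 (1984).

[13] C. Johnson, J. Pitkäranta, Analysis of some mixed finite element methods related to reduced integration, Math. Comp. 38 (1982).

[14] J. Schöberl, Multigrid methods for a parameter dependent problem in primal variables, Numer. Math. 84 (1999).

[15] S. C. Brenner, Lower bounds for two-level additive Schwarz preconditioners with small overlap, SIAM J. Sci. Comput. 21 (2000).

[16] A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.

[17] V. Girault, P.-A. Raviart, Finite Element Methods for Navier–Stokes Equations, Springer, 1986.

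[18] L. R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp. 54 (1990).

[19] T. Huckle, J. Staudacher, Multigrid preconditioning and Toeplitz matrices, Electron. Trans. Numer. Anal. 13 (2002).
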